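# Global Convergence of EM with a Convex Loss for Demixing Two Log-Concave Densities

Claude

*Autonomous unpublished manuscript*

## Abstract

Least Squares EM fits a balanced mixture of two rotation invariant log-concave densities by pairing the exact E-step with a weighted mean, and it is known to converge globally. We ask which other losses can replace the square. On the line, every even convex loss with a unique minimum can, subject to integrability. In higher dimensions, we prove global convergence at a geometric rate for radial convex losses whose Laplacian is nonincreasing. This covers the geometric median and Huber's estimator, with least squares as the borderline case.

The Laplacian condition is necessary and sufficient for the M-step gradient to turn the iterate toward the truth for all true and fitted densities. Without it, a mis-specified run can be trapped nearly orthogonal to the truth. For losses of bounded slope, global convergence survives finite sampling and a small fraction of adversarial outliers.

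## 1 Introduction

The EM algorithm [5] is a standard tool for fitting mixtures, but few models are known in which it succeeds from an arbitrary start. The basic example is a balanced mixture of two Gaussians [4, 12]. Qian, Zhang and Chen [10] extended this example to all rotation invariant log-concave components by changing the algorithm. Their Least Squares EM (LS-EM) uses the density in the E-step and the squared distance in the M-step.

Once the loss is separated from the density, the square is only one of many choices. Every radial convex loss keeps the true parameter as a fixed point. There is also a practical reason to change it, since one corrupted observation can move a weighted mean arbitrarily far. This paper studies the resulting question: *which M-step losses preserve global convergence?*

In one dimension, convexity is enough (Theorem 4.1). In higher dimensions, it is enough that the Laplacian of the loss is also nonincreasing (Theorem 4.4). Neither result needs separation between the components or any relation between the loss and the density beyond integrability. In particular, EM with a geometric median M-step converges globally. To our knowledge this was not known even for Gaussian mixtures. We also show that the Laplacian condition characterizes the first-order angle decreasing property, uniformly over true and fitted densities (Theorem 6.1).

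**Technical Contributions.** The analysis in [10] differentiates an explicit update and finds integrands of one sign. For a general loss the update is implicit and those integrands change sign. On the line, we decompose the loss into hinge functions and use a hazard rate ordering of folded log-concave laws. In higher dimensions, we split the tangential gradient into two terms. The Laplacian controls the first. For the second, we construct a map that carries the negative part of the integral into the positive part, with a Jacobian large enough to compensate for the decrease of the integrand.

**Organization.** Sections 2 and 3 define the model and the algorithm. Section 4 treats the population setting, Section 5 contaminated samples, and Section 6 mis-specification. Full proofs are in the appendices.

**Notations.** The Euclidean norm is $\|\cdot\|$, and $e_1,\dots,e_d$ is the standard basis. Let $\mathcal G$ be the set of convex, strictly increasing functions on $[0,\infty)$ that vanish at $0$. For $h\in\mathcal G$, we write $h'$ for the right derivative and set $h(x)=h(\|x\|)$ and $\nabla h(x)=h'(\|x\|)x/\|x\|$, with $\nabla h(0)=0$.

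## 2 Problem Setup

### 2.1 Data Generating Model

Let $f\propto e^{-g}$ be a density on $\mathbb R^d$ with $g\in\mathcal G$. This is the class of [10], with the known scale absorbed into $g$. We observe $X$ with density
$$p_\theta(x)=\tfrac12f(x-\theta)+\tfrac12f(x+\theta),\qquad \theta\neq0,$$
and wish to estimate $\theta$ up to sign. Throughout, $Y$ has density $f$.

### 2.2 Loss Functions

A loss is a function $\rho\in\mathcal G$. We always assume the *regularity condition*
$$\mathbb E\big[\rho(\|Y\|+a)+\rho'(\|Y\|+a)\,g'(\|Y\|+a)\big]<\infty\quad\text{for all }a>0.$$
It holds whenever $\rho$ and $g$ grow at most polynomially. For $d\ge2$ we consider the *Laplacian condition*
$$u(r):=\rho''(r)+\frac{d-1}{r}\rho'(r)\ \text{ is a nonincreasing function on }(0,\infty),\tag{L}$$
where $\rho''$ is the distributional derivative.

**Examples.** Condition (L) holds whenever $\rho'$ is concave. This includes:

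1. The powers $r^s$ with $1\le s\le2$. The case $s=1$ gives the geometric median.
2. Huber's loss [7], with $\rho'(r)=\min(r,c)$.
3. The smooth losses $\log\cosh r$ and $\sqrt{1+r^2}-1$.

The function $u$ is constant for the square, and (L) fails for $r^s$ with $s>2$.

### 2.3 Convergence of EM and Related Work

Local guarantees for EM were developed in [2]. Global guarantees were obtained for two Gaussians in [4, 12], for two linear regressions in [9], and for the weighted mean update with two univariate Laplace components in [3].

The closest work is [10], which treats $\rho(r)=r^2$. It gives explicit rates and finite sample bounds for $d=1$, and asymptotic convergence for $d>1$. We borrow the comparison with the self-consistent case $\theta=\beta$ from [4, 10], and the use of the angle as a potential from [9, 10, 12].

Godichon-Baggioni and Robin [6] proposed EM with weighted geometric medians, proved that the true parameter is a fixed point, and studied the method by simulation. Jana, Yang and Kulkarni [8] analyze clustering with coordinatewise medians and adversarial outliers, assuming separated clusters and an adequate initialization. Zhang and Hao [13] give local guarantees for a robust EM algorithm for mixture regression.

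## 3 The $\rho$-EM Algorithm

Given the current estimate $\beta$, one population iteration has two steps.

- **E-step:** Compute
$$w_\beta(x)=\frac{f(x-\beta)}{f(x-\beta)+f(x+\beta)}=\frac{1+t_\beta(x)}2,$$
where $t_\beta=\tanh(F_\beta/2)$ and $F_\beta(x)=g(x+\beta)-g(x-\beta)$.

- **M-step:** Move to $M(\beta)=\arg\min_bQ(b\mid\beta)$, where
$$Q(b\mid\beta)=\mathbb E\big[w_\beta(X)\rho(X-b)+(1-w_\beta(X))\rho(X+b)\big].$$

By symmetry, $Q(b\mid\beta)=\int\rho(x-b)V_\beta(x)\,dx$, where $V_\beta=(1+t_\beta)p_\theta$ is a probability density. We write
$$G(b,\beta,\theta)=-\nabla_bQ=\int\nabla\rho(x-b)V_\beta(x)\,dx,\qquad H=\nabla_b^2Q,\qquad \beta^{k+1}=M(\beta^k).$$

**Lemma 3.1 (Basic Properties).** *The function $G$ is $C^1$ in $(b,\beta,\theta)$, and $H$ is positive definite. The map $M$ is well defined, bounded and $C^1$. It commutes with every orthogonal map preserving $\{\theta,-\theta\}$, and it fixes $0$ and $\pm\theta$.*

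We prove this lemma in Appendix A.

### 3.1 Connection to LS-EM and Standard EM

The choice $\rho(r)=r^2/2$ gives LS-EM, $M(\beta)=\mathbb E[Xt_\beta(X)]$, and $\rho=g$ gives standard EM. For other losses, $-Q$ does not provide the usual lower bound on the log-likelihood. The classical ascent argument is therefore unavailable, and we study the map $M$ directly.

## 4 Analysis of $\rho$-EM

### 4.1 One Dimensional Case ($d=1$)

**Theorem 4.1 (Global Convergence, 1D).** *Let $d=1$ and $\theta>0$. For every loss $\rho$, the fixed points of $M$ are exactly $0$ and $\pm\theta$, and*
$$0\le\frac{M(\beta)-\theta}{\beta-\theta}<1\qquad\text{for }\beta>0,\ \beta\ne\theta.\tag{1}$$
*From any $\beta^0\ne0$, the iterates converge geometrically to $\operatorname{sign}(\beta^0)\theta$.*

We prove this theorem in Appendix B. The same argument gives (1) along the ray through $\theta$ in every dimension.

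### 4.2 High Dimensional Case ($d>1$)

Away from this ray, the convergence of LS-EM rests on a decrease in the angle to $\theta$. Convexity of the loss does not guarantee such a decrease.

**Lemma 4.2 (The Angle Can Increase).** *Let $d\ge2$ and $g(r)=r^4$. For every $\theta\neq0$ there are a loss of quadratic growth and a point $\beta$ with $\angle(M(\beta),\theta)>\angle(\beta,\theta)=\pi/4$.*

We prove this in Appendix C.4. Condition (L) rules out such behavior for every density at once.

**Lemma 4.3 (Angle Decreasing).** *Let $d\ge2$ and assume (L). If $0<\angle(\beta,\theta)<\pi/2$, then $M(\beta)=a\beta+a'\theta$ with $a,a'>0$. In particular, $\angle(M(\beta),\theta)<\angle(\beta,\theta)$.*

The proof occupies Appendices C.1 and C.2. It leads to our main theorem.

**Theorem 4.4 (Global Convergence, $d$-Dimensional).** *Let $d\ge2$ and assume (L). There is $\kappa<1$ such that, whenever $\langle\beta^0,\theta\rangle\ne0$,*
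$$\big\|\beta^k-\operatorname{sign}\langle\beta^0,\theta\rangle\,\theta\big\|\le C(\beta^0)\,\kappa^k\qquad\text{for all }k\ge0.$$

*Proof sketch.* Lemma 4.3 confines the iterates to a cone around $\theta$. Inside this cone the origin is repelling, so all accumulation points lie on the open ray through $\theta$. By (1), the only one is $\theta$. Finally, $\|DM(\theta)\|<1$ gives the rate. Details are in Appendix C.3. ∎

## 5 Finite Sample Analysis

Suppose that $n$ points are drawn independently from $p_\theta$, and that an adversary inspects them and replaces at most $\varepsilon n$. Let $\tilde Q$ be the sample version of $Q$ on the resulting data, and let $\tilde\beta^{k+1}$ be any minimizer of $\tilde Q(\cdot\mid\tilde\beta^k)$. All iterations use the same data.

**Proposition 5.1 (Global Convergence with Outliers).** *Assume that $\rho'$ is bounded and, if $d\ge2$, that (L) holds. Let $\mathcal B$ be a compact subset of $\{\beta:\langle\beta,\theta\rangle>0\}$. There are $C,\xi_0>0$ and $\kappa<1$, depending only on $(d,g,\rho,\theta,\mathcal B)$, with the following property. If $\delta\in(0,1)$ and*
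$$\xi:=\varepsilon+\sqrt{\log(2/\delta)/n}\le\xi_0,$$
*then with probability at least $1-\delta$,*
$$\|\tilde\beta^k-\theta\|\le C\kappa^k+C\xi\qquad\text{for all }\tilde\beta^0\in\mathcal B\text{ and }k\ge0.$$

We prove this in Appendix D. It applies to the median and Huber updates. No such bound holds for LS-EM once a single point may be replaced.

## 6 Robustness Under Model Mis-specification

Now let the E-step use a density $\hat f\propto e^{-\hat g}$, $\hat g\in\mathcal G$, which may differ from $f$ in shape and scale. Denote the resulting objects by $\hat t_\beta$, $\hat G$ and $\hat M$. In this section $\rho$, $g$ and $\hat g$ have polynomial growth.

It was observed in [10] that mis-specified LS-EM still decreases the angle. The next theorem identifies all losses whose descent direction has this property.

**Theorem 6.1 (Characterization).** *Let $d\ge2$. The following are equivalent.*

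1. *The loss $\rho$ satisfies (L).*
2. *For all $g,\hat g$ and all $\beta,\theta$ with $0<\angle(\beta,\theta)<\pi/2$, the vector $\hat G(\beta,\beta,\theta)$ has positive inner product with the component of $\theta$ orthogonal to $\beta$.*

*In that case Lemma 4.3 holds for $\hat M$. Moreover, if $\langle\beta^0,\theta\rangle>0$, every nonzero accumulation point of the iterates is a positive multiple of $\theta$.*

Without (L), the exact M-step can lose the direction of $\theta$ altogether, even when the fitted covariance is correct.

**Proposition 6.2 (An Orthogonal Trap).** *Let $d\ge2$, $g(r)=ar^6$ and $\hat g(r)=\hat ar^4$, where $a,\hat a$ give both densities identity covariance. Suppose $4\hat a\|\theta\|^2>1$. For every $\epsilon>0$ there are a loss of quadratic growth and a nonempty open set $N$, bounded away from $0$, such that $\hat M(N)\subset N$ and $|\angle(\beta,\theta)-\pi/2|<\epsilon$ on $N$.*

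Both results are proved in Appendix E.

## 7 Conclusion

The global convergence of LS-EM extends to every loss in $\mathcal G$ on the line, and to those with nonincreasing Laplacian in higher dimensions. Two questions remain. Our constants are not explicit, and their dependence on the dimension and the signal-to-noise ratio is open. Also, we have shown that (L) is necessary for the angle property of Theorem 6.1, but not for convergence itself. We do not know whether a convex loss can cause a correctly specified run to fail.

# Appendices

## A Proof of Lemma 3.1

Write $G=\int\nabla\rho(z)V_\beta(z+b)\,dz$. For $\|b\|,\|\beta\|,\|\theta\|\le a$, the integrand is Lipschitz in $(b,\beta,\theta)$ with constant
$$C\rho'(\|z\|)\,g'(\|z\|+2a)\,e^{-g((\|z\|-2a)_+)}.$$
This is integrable by the regularity condition, after shifting the radius by $2a$. Since $g'$ has countably many jumps, the integrand is differentiable at any given parameter for almost every $z$. Its derivatives converge almost everywhere along any convergent sequence of parameters. Dominated convergence shows that $G$ is $C^1$.

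Fix $b_0$. Choose a nonzero, smooth, compactly supported, radially nonincreasing $\phi$ with $\phi(\cdot-b_0)\le V_\beta$. Then $Q(b\mid\beta)-(\rho*\phi)(b-b_0)$ is convex in $b$. Hence at $b_0$,
$$H\succeq-\int\nabla\rho\,\nabla\phi^{\top}=\Big(\frac1d\int\rho'(\|x\|)\,|\phi'(\|x\|)|\,dx\Big)I_d\succ0.$$

Since $V_\beta(x)+V_\beta(-x)=2p_\theta(x)$, we have $Q(0\mid\beta)=\mathbb E\rho(X)$, and $Q(b\mid\beta)\ge\rho(\|b\|-1)\,\mathbb P(\|X\|\le1)$ for $\|b\|\ge1$. So the minimizer exists, is unique, and is bounded uniformly in $\beta$. The implicit function theorem shows that $M$ is $C^1$, with $DM=H^{-1}\partial_\beta G$.

Equivariance follows from uniqueness. The fixed points follow from the symmetry of $V_0=p_\theta$ about $0$ and of $V_{\pm\theta}=f(\cdot\mp\theta)$ about $\pm\theta$. ∎

We record the Jacobian at the origin. Since $\nabla_\beta t_\beta(x)|_{\beta=0}=\nabla g(x)$ almost everywhere,
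$$DM(0)=H_0^{-1}B_0,\quad B_0=\mathbb E[\nabla\rho(Y+\theta)\nabla g(Y+\theta)^\top],\quad H_0=\mathbb E[\nabla\rho(Y+\theta)\nabla g(Y)^\top].\tag{2}$$
Both matrices are diagonal when $\theta$ is a multiple of $e_1$.

## B Analysis for $d=1$

In the next lemma, $\psi$ and $g'$ denote the odd, nondecreasing derivatives of $\rho(|x|)$ and $g(|x|)$.

**Lemma B.1.** *Let $d=1$ and $b,\beta,\theta>0$.*

*(a) The ratio $G(\beta,\beta,\theta)/(\theta-\beta)$ is positive for $\theta\ne\beta$, and has a positive lower limit as $\theta\to\beta$.*

*(b) $G(b,\beta,\theta)$ is nondecreasing in $\beta$.*

*(c) $\int\psi(x)[g'(x)-g'(x-\theta)]f(x-\theta)\,dx>0$.*

*Proof.* (a) Let $\Phi(x)=\int_x^\infty f$. The survival function of a log-concave density is log-concave [1], so $f/\Phi$ is nondecreasing. For $x\geq 0$, the survival function of $|X|$ is $S_\theta(x)=\Phi(x-\theta)+\Phi(x+\theta)$, and
$$\partial_\theta\log S_\theta(x)=\frac{f(x-\theta)}{\Phi(x-\theta)}\cdot\Big(1-\frac{f(x+\theta)}{f(x-\theta)}\Big)\cdot\Big(1+\frac{\Phi(x+\theta)}{\Phi(x-\theta)}\Big)^{-1}.$$
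All three factors are nonnegative and nondecreasing in $x\ge0$. So $S_\theta(x)/S_\theta(a)$ is nondecreasing in $\theta$ for $x\ge a\ge0$. In other words, the law of $|X|$ given $|X|>a$ increases stochastically with $\theta$.

Put $\psi_y(x)=\operatorname{sign}(x)\mathbf 1\{|x|>y\}$. Almost everywhere, $\psi=\int\psi_y\,\mu(dy)$ for a positive measure $\mu$ on $[0,\infty)$ with $\mu([0,\beta))>0$. Thus
$$G(\beta,\beta,\theta)=\int\mathbb E_\theta h_y(|X|)\,\mu(dy),$$
where
$$h_y(x)=w_\beta(x)\psi_y(x-\beta)-(1-w_\beta(x))\psi_y(x+\beta).$$
When $\theta=\beta$ we have $V_\beta=f(\cdot-\beta)$, so $\mathbb E_\beta h_y(|X|)=0$ for each $y$.

Let $a=(y-\beta)_+$. On $(0,a)$ the function $h_y$ vanishes. On $(a,\infty)$ it equals $w_\beta(x)(1+\psi_y(x-\beta))-1$, which is nondecreasing because $w_\beta$ and $\psi_y$ are. Therefore $\mathbb E_\theta h_y(|X|)/S_\theta(a)$ is nondecreasing in $\theta$. It vanishes at $\theta=\beta$, so $\mathbb E_\theta h_y(|X|)/(\theta-\beta)\ge0$.

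For $y<\beta$ we have $a=0$. Since $w_\beta\ge1/2$ on $(0,\infty)$, the function $h_y-\frac12\mathbf 1_{(\beta+y,\infty)}$ is still nondecreasing there. Hence
$$\frac{\mathbb E_\theta h_y(|X|)}{\theta-\beta}\ge\frac{S_\theta(\beta+y)-S_\beta(\beta+y)}{2(\theta-\beta)}.$$
The derivative $\partial_\theta S_\theta(x)=f(x-\theta)-f(x+\theta)$ is continuous and positive for $x,\theta>0$. Both claims follow.

(b) The part of $G$ that depends on $\beta$ is
$$\int_0^\infty[\psi(x+b)+\psi(x-b)]\,t_\beta(x)p_\theta(x)\,dx.$$
The bracket is nonnegative because $x+b\ge|x-b|$. For the same reason, $\partial_\beta F_\beta(x)=g'(x+\beta)+g'(x-\beta)\ge0$.

(c) The function $J(x)=g'(x)-g'(x-\theta)$ is nonnegative, positive on $(0,\theta)$, and invariant under $x\mapsto\theta-x$. The integral therefore equals
$$\int_{\theta/2}^\infty J(x)\big[\psi(x)f(x-\theta)+\psi(\theta-x)f(x)\big]dx.$$
The bracket is positive because $x>|x-\theta|$. ∎

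**Lemma B.2 (Dynamics on the Axis).** *Let $d\ge1$ and $\theta=\theta_1e_1$ with $\theta_1>0$. For every loss, $M$ preserves the open ray through $\theta$ and satisfies (1) on it. Moreover, $DM(0)_{11}>1$ and $0\le DM(\theta)_{11}<1$.*

*Proof.* Equivariance keeps $M(\beta)$ on the axis when $\beta$ is on it. We identify points of the axis with their first coordinates.

For fixed $(x_2,\dots,x_d)$, the functions $g(x)$ and $\rho(x)$ are even and convex in $x_1$, and strictly increasing for $x_1>0$. So Lemma B.1 applies on almost every line parallel to $e_1$. Integrating over these lines, and using Fatou's lemma for the lower limit, gives (a) and (b) for $G_1$.

If $0<\beta<\theta$, then
$$G_1(\beta,\beta,\theta)>0,\qquad G_1(\theta,\beta,\theta)\le G_1(\theta,\theta,\theta)=0.$$
Since $G_1$ strictly decreases in $b$, its zero lies in $(\beta,\theta]$. For $\beta>\theta$ the inequalities reverse. This proves (1).

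Integrating (c) gives $(B_0)_{11}>(H_0)_{11}$ in (2), so $DM(0)_{11}>1$. Differentiating the identity $G(\theta,\theta,\theta)=0$ gives
$$DM(\theta)=I_d-H^{-1}\partial_\theta G,\tag{3}$$
where $\partial_\theta$ acts on the third argument. These matrices are diagonal by reflection symmetry. Part (a) gives $\partial_{\theta_1}G_1>0$, so $DM(\theta)_{11}<1$. This entry is nonnegative by (1). ∎

*Proof of Theorem 4.1.* By (1), positive iterates converge monotonically to a positive fixed point, which must be $\theta$. The rate is geometric because $0\le M'(\theta)<1$. Negative starting points follow because $M$ is odd. ∎

## C Analysis for $d>1$

### C.1 The Tangential Gradient

Assume (L) and put $\omega(r)=\rho'(r)/r$. Integrating $(r^{d-1}\rho')'=r^{d-1}u$ gives
$$\omega(r)=\int_0^1u(rs)s^{d-1}ds.$$
So $\omega$ is nonincreasing, while $r\omega(r)$ is nondecreasing by convexity.

Let $\beta=\|\beta\|e_1\ne0$, $\theta=\theta_1e_1+\theta_2e_2$ and $c\ge0$. Define $\Omega$ by $\nabla(\rho*f)(x)=\Omega(\|x\|)x$, and set
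$$K(x)=t_\beta(x)\,x_2\,\big[\omega(\|x-ce_1\|)+\omega(\|x+ce_1\|)\big].$$
Splitting $V_\beta=p_\theta+t_\beta p_\theta$ and using the symmetry $x\mapsto-x$, we obtain
$$2G_2(ce_1,\beta,\theta)=\theta_2\big[\Omega(\|\theta-ce_1\|)-\Omega(\|\theta+ce_1\|)\big]+\int K(x)f(x-\theta)\,dx.\tag{4}$$
This identity does not use (L).

The function $K$ is odd in each of $x_1$ and $x_2$, and positive when both are positive. It need not be monotone in either variable. The following inequality replaces monotonicity.

**Lemma C.1 (Growth Inequality).** *Let $x_1,x_2>0$, $\lambda>1$, $0<q<\lambda$ and $\tau=q(\lambda-1)$. Put $x'=(x_1+\tau x_2,\lambda x_2,x_3,\dots,x_d)$. Then*
$$\lambda K(x')\ge\frac{1+\tau}{1+\tau q/\lambda}\,K(x).$$

*Proof.* Let $m=\sqrt{\tau^2+(\lambda-1)^2}$, so that $\|x'-x\|=mx_2$. Since $x_2\le\|x\pm ce_1\|$, we have $\|x'\pm ce_1\|\le(1+m)\|x\pm ce_1\|$. The two monotonicity properties of $\omega$ give
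$$\omega(\|x'\pm ce_1\|)\ge\frac{\omega(\|x\pm ce_1\|)}{1+m}.\tag{5}$$

Next we show that
$$t_\beta(x')\ge\gamma\,t_\beta(x),\qquad\gamma:=\frac{1+\tau}{1+m}\le1.\tag{6}$$
Let $r_1=\|x-\beta\|<r_2=\|x+\beta\|$, and let $r_1',r_2'$ be the same distances for $x'$. Clearly $r_2'\ge r_2$. If $r_1'\le r_1$, then $F_\beta(x')\ge F_\beta(x)$ and (6) holds.

Otherwise both endpoints have increased, and convexity of $g$ gives
$$\frac{F_\beta(x')}{F_\beta(x)}\ge\frac{r_2'-r_1'}{r_2-r_1}=\frac{x_1'}{x_1}\cdot\frac{r_1+r_2}{r_1'+r_2'},$$
where we used $r_2^2-r_1^2=4\|\beta\|x_1$. Put $s=x_2/\|x\|\le1$. We have
$$x_1'/x_1\ge1+\tau s,\qquad r_1+r_2\ge2\|x\|,\qquad r_1'+r_2'\le r_1+r_2+2mx_2.$$
So the ratio is at least $(1+\tau s)/(1+ms)$, which is at least $\gamma$ because $\tau\le m$. Concavity of $\tanh$ on $[0,\infty)$ proves (6).

Combining (5), (6) and $x_2'=\lambda x_2$,
$$\lambda K(x')\ge\frac{\lambda^2(1+\tau)}{(1+m)^2}K(x).$$
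Finally, $m\le\lambda-1+q\tau/2$, so
$$(1+m)^2=1+2m+(\lambda-1)^2+\tau^2\le\lambda^2+q\tau+\tau^2=\lambda^2+\lambda q\tau.\qquad∎$$

**Proposition C.2.** *If $\theta_1,\theta_2>0$, then $G_2(ce_1,\beta,\theta)>0$ for every $c\ge0$. With $c,\beta,\theta_1$ fixed,*
$$\liminf_{\theta_2\downarrow0}\ G_2(ce_1,\beta,\theta)/\theta_2>0.$$

*Proof.* Consider the first term of (4). Since $d\ge2$ and $\nabla\rho$ is locally bounded, $\Delta\rho$ has no mass at the origin. Thus $\Delta(\rho*f)=u*f$. A convolution of nonnegative, radially nonincreasing functions is radially nonincreasing, as one sees by writing both as mixtures of indicators of balls. Therefore
$$\Omega(r)=\int_0^1(u*f)(rse_1)\,s^{d-1}ds$$
is nonincreasing. As $\|\theta-ce_1\|\le\|\theta+ce_1\|$, the first term is nonnegative.

For the second term, fix $(x_3,\dots,x_d)$ and suppress it from the notation. As a function of $(x_1,x_2)$, the density $f(x-\theta)$ is a positive mixture of indicators of discs centered at $(\theta_1,\theta_2)$. By Fubini's theorem and Fatou's lemma, it suffices to prove both claims for the integral $U$ of $K$ over one such disc, of radius $r$.

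The horizontal chord at height $v$ has half-length $\ell(v)=\sqrt{(r^2-(v-\theta_2)^2)_+}$. Put $I(\ell)=[\,|\ell-\theta_1|,\ \ell+\theta_1]$. Since $K$ is odd in both variables,
$$U=\int_0^\infty\!\!\int_{I(\ell(v))}K(x_1,v)\,dx_1\,dv-\int_0^\infty\!\!\int_{I(\ell(-v))}K(x_1,v)\,dx_1\,dv.$$
If $r\le\theta_2$, the second integral vanishes and $U>0$.

Otherwise let $h=r-\theta_2$ and $\lambda=(r+\theta_2)/h>1$. For $0<v<h$, we match the chord at height $-v$ with the chord at height $\lambda v$. Their half-lengths $\ell_-=\ell(-v)$ and $\ell_+=\ell(\lambda v)$ satisfy
$$\ell_-^2=(h-v)(\lambda h+v),\qquad\ell_+^2=(h-v)(\lambda h+\lambda^2v).$$
Hence $\ell_+-\ell_-=\tau v$, where
$$\tau=q(\lambda-1),\qquad q=\frac{(\lambda+1)(h-v)}{\ell_++\ell_-}.$$
Both half-lengths exceed $h-v$, so $0<q<(\lambda+1)/2<\lambda$. The triangle inequality gives $I(\ell_-)+\tau v\subset I(\ell_+)$.

Substitute $(x_1,v)\mapsto(x_1+\tau v,\lambda v)$ in the first integral. This map is injective with Jacobian $\lambda$, because $\tau$ depends only on $v$. Lemma C.1 gives
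$$\begin{aligned}U&\ge\int_0^h\!\!\int_{I(\ell_-)}\big[\lambda K(x_1+\tau v,\lambda v)-K(x_1,v)\big]\,dx_1\,dv\\&\ge\int_0^h\!\!\int_{I(\ell_-)}\frac{\tau(1-q/\lambda)}{1+\tau}\,K(x_1,v)\,dx_1\,dv>0.\end{aligned}$$

As $\theta_2\downarrow0$ with $v\in(0,r)$ fixed,
$$\ell_-\to\sqrt{r^2-v^2},\qquad q\to q_0:=\sqrt{\frac{r-v}{r+v}}\in(0,1),\qquad\frac{\tau}{\theta_2}\to\frac{2q_0}r.$$
Fatou's lemma now gives $\liminf U/\theta_2>0$. ∎

### C.2 Proof of Lemma 4.3

We use the following observation twice. Suppose that $b_0$ minimizes $Q(\cdot\mid\beta)$ on a hyperplane $e^\perp$ and that $\langle G(b_0,\beta,\theta),e\rangle>0$. Then $G(b_0,\beta,\theta)$ is a positive multiple of $e$. Strict convexity gives $\langle G(b_0,\beta,\theta),M(\beta)-b_0\rangle>0$, so $\langle M(\beta),e\rangle>0$.

First let $e\perp\theta$ be a unit vector with $\langle\beta,e\rangle>0$, and let $\bar x$ be the reflection of $x$ in $e^\perp$. For $\langle x,e\rangle>0$ we have $p_\theta(x)=p_\theta(\bar x)$ and $F_\beta(x)>F_\beta(\bar x)$. So for every $b\in e^\perp$,
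$$\langle G(b,\beta,\theta),e\rangle=\int_{\langle x,e\rangle>0}\langle x,e\rangle\,\omega(\|x-b\|)\,[V_\beta(x)-V_\beta(\bar x)]\,dx>0.$$
By the observation,
$$e\perp\theta,\quad\langle\beta,e\rangle>0\quad\Longrightarrow\quad\langle M(\beta),e\rangle>0.\tag{7}$$
Equivariance gives $M(\beta)=a\beta+a'\theta$ for some $a,a'$, and (7) gives $a>0$.

Now choose coordinates as in Appendix C.1, with $\theta_1,\theta_2>0$. By symmetry in the remaining coordinates, the minimizer of $Q$ on $e_2^\perp$ has the form $ce_1$. Here $c>0$, because
$$G_1(0,\beta,\theta)=\int x_1\,\omega(\|x\|)\,t_\beta(x)p_\theta(x)\,dx>0.$$
Proposition C.2 and the observation give $a'\theta_2=\langle M(\beta),e_2\rangle>0$. ∎

### C.3 Proof of Theorem 4.4

Take $\theta=\|\theta\|e_1$ and, since $M$ is odd, assume $\beta^0_1>0$. By Lemmas 4.3 and B.2, the cone
$$\Gamma=\{\beta\ne0:\angle(\beta,\theta)\le\angle(\beta^0,\theta)\}$$
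is invariant, and the angles of the iterates are nonincreasing. By Lemma 3.1, the iterates lie in a ball of some radius $R$.

The matrix $DM(0)$ is diagonal with first entry above $1$, and $\|\beta\|=O(\beta_1)$ on $\Gamma$. So for some $\epsilon>0$, we have $M(\beta)_1\ge\beta_1$ whenever $\beta\in\Gamma$ and $\|\beta\|\le\epsilon$. On the compact set $\Gamma\cap\{\epsilon\le\|\beta\|\le R\}$, the function $M(\beta)_1$ has a positive minimum. Hence $\inf_k\beta^k_1>0$.

The set $\mathcal A$ of accumulation points is therefore a compact subset of $\Gamma$, and $M(\mathcal A)=\mathcal A$. All its points make the same angle with $\theta$, and by Lemma 4.3 this angle is zero. A point of $\mathcal A$ farthest from $\theta$ is the image of a point of $\mathcal A$. This contradicts (1) unless $\mathcal A=\{\theta\}$. Thus $\beta^k\to\theta$.

For $j\ge2$, Proposition C.2 with $c=\|\beta\|=\theta_1$ gives $\partial_{\theta_j}G_j>0$ in (3). So $DM(\theta)_{jj}<1$, and this entry is nonnegative by (7). Together with Lemma B.2, this gives $\|DM(\theta)\|<1$. Consequently there are $\kappa<1$ and $r_0>0$ such that
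$$\|M(\beta)-\theta\|\le\kappa\|\beta-\theta\|\qquad\text{for }\|\beta-\theta\|\le r_0.\tag{8}$$
The geometric rate follows. ∎

### C.4 Proof of Lemma 4.2

Take $\theta=\|\theta\|e_1$. For the loss $r^2/2$, formula (2) has $H_0=I_d$ and $B_0=\operatorname{diag}(A_1,A_2,\dots,A_2)$, where $A_1>0$ and
$$A_2=1+4\|\theta\|^2\,\mathbb EY_2^2>1.$$
This orthogonal expansion is the one found in [10, Lemma 4.3].

Add $k_y(r-y)_+$ to the loss, choosing $k_y$ so that
$$k_y\,\mathbb E\big[g'(\|Y\|)\mathbf 1\{\|Y+\theta\|>y\}\big]=T$$
for a fixed $T>0$. As $y\to\infty$, the direction of $Y$ under this weighting concentrates at $e_1$. Indeed, at angles at least $\epsilon$ the event requires $\|Y\|\ge y-\|\theta\|\cos\epsilon-o(1)$. At angles at most $\epsilon/2$ it holds once $\|Y\|>y-\|\theta\|\cos(\epsilon/2)$. The tail $e^{-r^4}$ makes the former contribution negligible relative to the latter.

Also $g'(\|Y+\theta\|)/g'(\|Y\|)\to1$ uniformly on the event. The added term therefore contributes $Te_1e_1^\top+o(1)$ to both $B_0$ and $H_0$, and
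$$DM(0)\to\operatorname{diag}\Big(\frac{A_1+T}{1+T},A_2,\dots,A_2\Big).$$
For large $T$ and then large $y$, the first entry is positive and smaller than the second. Take $\beta=s(e_1+e_2)$ with $s>0$ small. ∎

## D Finite Sample Analysis

Choose $a$ so that $\mathcal B$ and the range of $M$ lie in the ball of radius $a-1$. Let $\tilde G(b,\beta)$ be the sample average of $\varphi(x)+\varphi(-x)$, where $\varphi(x)=w_\beta(x)\nabla\rho(x-b)$. Then $-\tilde G$ is a subgradient of $\tilde Q$ in $b$. We claim that with probability at least $1-\delta$,
$$\sup_{\|b\|,\|\beta\|\le a}\|\tilde G-G\|\le C_1\xi.\tag{9}$$

Contamination changes $\tilde G$ by at most $2\varepsilon\sup\rho'$, so consider the clean sample. Each coordinate of $\varphi$ is a product of three uniformly bounded factors:

- The factor $\rho'(\|x-b\|)$ is a fixed monotone function of a quadratic polynomial.
- The factor $(x_j-b_j)/\|x-b\|$ has a subgraph described by boundedly many polynomial inequalities of bounded degree.
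- The factor $w_\beta$ satisfies $|w_\beta(x)-w_{\beta'}(x)|^2\le g'(\|x\|+a)\|\beta-\beta'\|$.

The first two families are VC-subgraph classes and so have polynomial covering numbers, uniformly over probability measures [11, Section 2.6]. Hence the empirical $L_2$ covering number of the products at scale $s\le1$ is at most $(C(1+W)/s)^C$. Here $W$ is the sample average of $g'(\|X\|+a)$, and $\mathbb EW<\infty$ by regularity. Symmetrization and Dudley's entropy bound show that the expected supremum is $O(n^{-1/2})$. The bounded differences inequality then gives (9).

On $\{\|b\|,\|\beta\|\le a\}$ we have $H\succeq mI_d$ for some $m>0$. Put $s=2C_1\xi/m$, and take $\xi_0$ small enough that $s\le1$. For $\|\beta\|\le a$ and $\|b-M(\beta)\|=s$,
$$\langle-\tilde G(b,\beta),\,b-M(\beta)\rangle\ge ms^2-C_1\xi s>0.$$
By convexity, all minimizers of $\tilde Q(\cdot\mid\beta)$ lie inside this sphere. So the iterates stay in the ball of radius $a$ and satisfy $\|\tilde\beta^{k+1}-M(\tilde\beta^k)\|\le s$.

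Inequality (8) also holds for $d=1$, by Lemma B.2. The open sets $\{\beta:\|M^k(\beta)-\theta\|<r_0/2\}$ increase with $k$ and cover $\mathcal B$. One of them, say with index $T$, therefore contains $\mathcal B$. Since $M$ is Lipschitz on the ball of radius $a$, we get $\|\tilde\beta^T-\theta\|\le r_0$ when $\xi_0$ is small.

If also $s\le(1-\kappa)r_0$, all later iterates stay within $r_0$ of $\theta$ and obey
$$\|\tilde\beta^{k+1}-\theta\|\le\kappa\|\tilde\beta^k-\theta\|+s.$$
Iterating, and enlarging $C$ to cover $k\le T$, proves Proposition 5.1. ∎

## E Model Mis-specification

### E.1 Proof of Theorem 6.1

Appendices C.1 and C.2 use only that $f$ is radially decreasing and that the E-step is built from some member of $\mathcal G$. They never use that the two agree. So (L) implies statement 2, by Proposition C.2 with $c=\|\beta\|$, and it implies Lemma 4.3 for $\hat M$.

The map $\hat M$ is continuous by the argument of Appendix A. It preserves the open ray through $\theta$, since $\langle\hat G(0,\beta,\theta),\beta\rangle>0$. A nonzero accumulation point and its image both make the limiting angle with $\theta$, so that angle is zero.

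Conversely, assume statement 2. Take $\hat g(r)=\epsilon r$ and let $\epsilon\to0$. Then $\hat t_\beta\to0$ uniformly, and (4) gives
$$\Omega(\|\theta-\beta\|)\ge\Omega(\|\theta+\beta\|).$$
For $0<s<s'$, choose $\theta=(s'e_1+se_2)/2$ and $\beta=(s'e_1-se_2)/2$. It follows that
$$\Omega(s)=\frac1s\int\partial_1\rho(se_1-x)f(x)\,dx$$
is nonincreasing for every admissible $f$.

This property is preserved under dominated limits and positive mixtures of $f$. Letting $k\to\infty$ in $e^{-(\|x\|/R)^k}$ extends it to indicators of balls. It therefore holds with $f$ replaced by
$$\phi(x)=\int_{\|x\|}^\infty s^{1-d}\zeta(s)\,ds,\qquad0\le\zeta\in C_c^\infty(0,\infty).$$
For the smooth radial function $P=\rho*\phi$,
$$\frac{P'(s)}s=\frac{\Delta P(0)}d+\frac{\Delta^2P(0)}{2d(d+2)}s^2+o(s^2),$$
so $\Delta^2P(0)\le0$. Since $\Delta\phi=-r^{1-d}\zeta'$, we have
$$0\ge\Delta^2P(0)=\langle\Delta\rho,\Delta\phi\rangle=|S^{d-1}|\,\langle u',\zeta\rangle.$$
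Thus $u'\le0$ as a distribution on $(0,\infty)$, which is (L). ∎

### E.2 Proof of Proposition 6.2

Take $\theta=\|\theta\|e_1$, and let $M_0(\beta)=\mathbb E[X\hat t_\beta(X)]$ be the least squares update. Then
$$DM_0(0)_{22}=4\hat a\,\mathbb E[X_2^2\|X\|^2]\ge4\hat a\|\theta\|^2>1.$$
So for small $s>0$, the map $M_0$ multiplies the sphere $\Sigma=\{\beta\perp\theta:\|\beta\|=s\}$ by a factor $\nu>1$.

Put $R=\sqrt{\|\theta\|^2+s^2}$, and let $\Pi$ be the projection onto the lens
$$\mathcal L=\{b:\|b-\theta\|\le R,\ \|b+\theta\|\le R\}.$$
The rim of this lens is $\Sigma$, and its normal cone at $\sigma\in\Sigma$ is generated by $\sigma\pm\theta$. Writing $b=(b_1,b_\perp)$, we get $\Pi(b)\in\Sigma$ whenever $|b_1|/\|\theta\|\le\|b_\perp\|/s-1$. This holds near $\nu\Sigma$. Hence $\Pi\circ M_0$ maps every sufficiently small open neighborhood $N$ of $\Sigma$ into $\Sigma$.

It remains to approximate $\Pi\circ M_0$. Let
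$$\rho_y(r)=\tfrac12r^2+e^{g(y-R)}(r-y)_+,\qquad y>R.$$
Up to a term independent of $b$, the M-step objective is $\frac12\|b-M_0(\beta)\|^2+T_y(b,\beta)$, where $T_y\ge0$ is the contribution of the hinge. We bound $T_y$ as $y\to\infty$, uniformly for bounded $b$ and $\beta$.

If $\max_\pm\|b\pm\theta\|\le R'<R$, then
$$T_y\le2e^{g(y-R)}\,\mathbb E(\|Y\|+R'-y)_+\le e^{g(y-R)-g(y-R')+O(\log y)}\to0.$$

If $\|b-\theta\|\ge R+3\eta$, consider the ball of radius $\eta/2$ centered at
$$\theta+(y-R-\eta)\frac{\theta-b}{\|\theta-b\|}.$$
On this ball, $\|x-b\|\ge y+\eta$, $\|x-\theta\|\le y-R-\eta/2$, and $1+\hat t_\beta(x)\ge e^{-O(y^3)}$. Therefore
$$T_y\ge c_\eta\,e^{g(y-R)-g(y-R-\eta/2)-O(y^3)}\to\infty,$$
because the difference of the $g$ terms has order $y^5$. The same holds with $-\theta$ in place of $\theta$.

Now let $y_n\to\infty$ and $\beta_n\to\beta$. Comparison with $b=0$ shows that the minimizers and their penalties are bounded. Any limit of the minimizers lies in $\mathcal L$ and is at least as close to $M_0(\beta)$ as every interior point of $\mathcal L$. It therefore equals $\Pi(M_0(\beta))$.

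Thus the update for $\rho_y$ converges to $\Pi\circ M_0$ uniformly on compact sets. Choose $N$ small enough to be bounded away from $0$ and to satisfy the angle bound. For large $y$, the update maps $N$ into $N$. ∎
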